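\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ee}{\mathrm{e}}

\title{A Short Proof of Uniform Ultimate Boundedness for Identifier-Critic
Integral Reinforcement Learning Under Standing Bounds on the Operating Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral reinforcement learning (IRL) can be combined with an online identifier
to control an unknown nonlinear system with saturating actuators. For one such
scheme, Mishra and Ghosh stated that the tracking error and the weight errors of
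the identifier and critic neural networks (NNs) are uniformly ultimately bounded
(UUB). Their argument uses a composite Lyapunov function, two switching cases
and cubic inequalities. In this paper, the theorem is derived from two algebraic
estimates and one scalar differential inequality. The hypotheses are those used
in the original proof: the bounds on the identified model and on the value
function approximation hold, with fixed constants, on a region containing the
trajectory, and a critic gain matrix is positive definite. Persistent excitation
is not needed, and every reinforcement interval and every exponent in the
variable learning rate is covered. Scalar examples show that the hypotheses can
be met, and that neither the condition on the trajectory nor the condition on
the gains can simply be omitted.
\end{abstract}

\section{INTRODUCTION}

Adaptive dynamic programming constructs feedback laws from approximate solutions
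of the Hamilton-Jacobi-Bellman (HJB) equation. Saturating actuators were treated
with NN approximators in \citet{abu}, and synchronous online tuning of actor and
critic was introduced in \citet{vam}. Subsequently, \citet{modares} formulated
constrained optimal tracking in the IRL framework. A switching term intended to
replace the initial stabilizing controller was proposed in \citet{dierks} and
used with input constraints in \citet{liu}.

These elements were combined by \citet{mg}, hereafter MG, with a variable
learning rate and an experience replay (ER) version of the identifier of
\citet{lv}. The main result of MG, Theorem 5.1, asserts that the tracking error
and both weight errors are UUB. (All references and comparisons are to the arXiv
version.) Its proof differentiates the sum of the value function and two
quadratic forms. It then expands the HJB error about the ideal weights, bounds
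the learning rate from above, and completes squares separately for the two
positions of the switch. The exponent in the learning rate is set to one and the
reinforcement interval is taken small. Composite Lyapunov arguments of the same
type appear in \citet{mgb} and \citet{zhao}.

Limitations of such arguments were examined, for a different controller, by
\citet{osinenko}, who also analysed the critic on its own once a bound on the
state is assumed. Their separation of the critic from the state is the closest
precedent for the organization of the proof below. The mechanism that bounds the
critic is older. It is the leakage of robust adaptive control, known as
$\sigma$-modification \citep{ioannou} and, when scaled by an error signal, as
$e$-modification \citep{narendra}.

This paper gives a proof of the theorem of MG in which the three errors are
treated one after another. Its main features are the following.
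\begin{enumerate}
\item The HJB equation is used as an algebraic inequality. Wherever the standing
bounds of MG hold, it bounds the tracking error directly.
\item The standing bounds on the identified model are evaluated at finitely many
fixed points. This bounds the identifier weights, apart from a component that
never moves.
\item The critic law is kept in terms of the weights instead of the weight
error. Saturation makes the switching term bounded independently of the weights.
Under the gain condition of MG, what remains is a leakage law with bounded
inputs, and only a lower bound on the learning rate is needed.
\end{enumerate}
The proof also shows how much is contained in the hypotheses. The theorem
concerns trajectories on which the standing bounds remain valid. It does not
establish that the controller keeps the state in a prescribed region.

Sections \ref{s:id}--\ref{s:irl} recall the scheme and its assumptions, which
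are numbered as in MG. Section \ref{s:main} states the critic law and contains
the entire proof. Section \ref{s:ex} gives the examples, and Section
\ref{s:con} concludes.

\section{System identification using ER}\label{s:id}

\subsection{Preliminaries}

Vector norms are Euclidean, matrix norms are induced, and $\|\cdot\|_F$ is the
Frobenius norm. Scalar functions act on vectors entrywise. Inputs belong to
$\mathcal U=[-u_m,u_m]^m$, so that $\|u\|\le\bar u\triangleq\sqrt m\,u_m$. The
plant, with state $x\in\mathbb R^n$, and its NN representation are
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u=W_1^T\Phi(x,u)+\varepsilon_T,\qquad
\Phi(x,u)=\begin{pmatrix}\xi_1(x)\\ \xi_2(x)u\end{pmatrix},
\end{equation}
where $\xi_1,\xi_2$ are fixed regressors and $W_1$ is constant. An estimate
$\hat W_1(t)$ defines the identified dynamics by
$\hat f(x)+\hat g(x)u=\hat W_1^T\Phi(x,u)$. Its error is
$\tilde W_1=W_1-\hat W_1$. Let $\Omega\subseteq\mathbb R^n$ denote the operating
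region. It is compact in MG, but compactness will not be used.

\begin{assumption}\label{a1}
On $\Omega\times\mathcal U$, $\|f(x)\|\le L_m\|x\|$, $\|g(x)\|\le g_M$,
$\|\Phi\|\le p_1$ and $\|\varepsilon_T\|\le p_2$.
\end{assumption}

\begin{assumption}\label{a2}
For all $x\in\Omega$, $\|\hat f(x)\|\le L_{1f}\|x\|$ and $\|\hat g(x)\|\le g_M$.
\end{assumption}

\subsection{Update law for the identifier}

For $k,l_0>0$, consider the filters
\begin{equation}\label{filters}
k\dot\Phi_f+\Phi_f=\Phi,\quad k\dot x_f+x_f=x,\quad
\dot\Pi+l_0\Pi=\Phi_f\Phi_f^T,\quad \dot Y+l_0Y=\Phi_f\dot x_f^T.
\end{equation}
They start at rest, that is, $x_f(0)=x(0)$ and $\Phi_f,\Pi,Y$ vanish at $t=0$.
With a symmetric positive definite gain $\Gamma_1$ and stored sample times
$t_1,\dots,t_N\in[0,t]$, which may be replaced as time goes on, the update law is
\begin{equation}\label{idlaw}
\dot{\hat W}_1=-\Gamma_1\Big(P\hat W_1-Y(t)-\sum_{j=1}^NY(t_j)\Big),\qquad
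P=\Pi(t)+\sum_{j=1}^N\Pi(t_j).
\end{equation}

\begin{definition}
A vector signal $\phi$ is persistently exciting (PE) if there are
$\alpha_1,\alpha_2,T_1>0$ such that
$\alpha_1I\preceq\int_t^{t+T_1}\phi\phi^Tds\preceq\alpha_2I$ for all $t>0$.
\end{definition}

\section{Optimal tracking and approximation of the value function}\label{s:ot}

\subsection{Preliminaries}

\begin{assumption}\label{a3}
The reference $x_d$ is bounded and obeys $\dot x_d=H(x_d)$, where $H$ is
Lipschitz and $H(0)=0$.
\end{assumption}

With $e=x-x_d$ and $z=(e^T,x_d^T)^T$, the augmented system is
\begin{equation}\label{aug}
\dot z=\hat F(z)+\hat G(z)u,\qquad
\hat F=\begin{pmatrix}\hat f(x)-H(x_d)\\H(x_d)\end{pmatrix},\quad
\hat G=\begin{pmatrix}\hat g(x)\\0\end{pmatrix}.
\end{equation}
Its operating region is denoted by $\mathcal Z\subseteq\mathbb R^{2n}$ and is
not assumed to be bounded.

\begin{assumption}\label{a4}
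On $\mathcal Z$, $\|\hat F(z)\|\le L_{f1}\|e\|+L_{f2}$ and $\|\hat G(z)\|\le g_M$.
\end{assumption}

The running cost is $e^TQe+U(u)$, discounted at rate $\gamma\ge0$, where
$Q\succ0$, $R=\operatorname{diag}(R_i)\succ0$ and
\begin{equation}\label{U}
U(u)=2u_m\sum_{i=1}^mR_i\int_0^{u_i}\tanh^{-1}(\nu/u_m)\,d\nu\ \ge 0.
\end{equation}
As in MG, the optimal value function $V$ is taken to be continuously
differentiable. Together with the optimal control $u^*\in\mathcal U$, it
satisfies on $\mathcal Z$ the HJB equation
\begin{equation}\label{hjb}
e^TQe+U(u^*)=\gamma V-\nabla V^T(\hat F+\hat Gu^*).
\end{equation}

\subsection{Critic approximation}

The value function is written as $V=W^T\vartheta(z)+\varepsilon(z)$, where the
regressor $\vartheta(z)\in\mathbb R^{N_1}$ has Jacobian
$\nabla\vartheta\in\mathbb R^{N_1\times2n}$.

\begin{assumption}\label{a5}
$\|W\|\le W_M$ and, on $\mathcal Z$, $|\varepsilon|\le b_\varepsilon$ and
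$\|\nabla\varepsilon\|\le b_{\varepsilon z}$.
\end{assumption}

\begin{assumption}\label{a6}
On $\mathcal Z$, $\|\vartheta\|\le b_\vartheta$ and
$\|\nabla\vartheta\|\le b_{\vartheta z}$.
\end{assumption}

The critic weight $\hat W$, with error $\tilde W=W-\hat W$, generates the control
\begin{equation}\label{control}
\hat u=-u_m\tanh\tau,\qquad
\tau=\frac1{2u_m}R^{-1}\hat G^T\nabla\vartheta^T\hat W\in\mathbb R^m .
\end{equation}

\section{Preliminaries of IRL}\label{s:irl}

For a reinforcement interval $T>0$ and a signal $\phi$, put
\[
\mathcal I[\phi](t)=\int_{t-T}^t\ee^{-\gamma(s-t+T)}\phi(s)\,ds,\qquad
\Delta\vartheta=\ee^{-\gamma T}\vartheta(z(t))-\vartheta(z(t-T)).
\]
The IRL Bellman equation is the integral form of \eqref{hjb} along optimal
trajectories,
\[
V(z(t-T))=\mathcal I[e^TQe+U(u^*)]+\ee^{-\gamma T}V(z(t)).
\]
The stability proof in MG uses its pointwise form, and so does the proof below.
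Replacing $V$ by $\hat W^T\vartheta$ and $u^*$ by $\hat u$ leaves the HJB error
\begin{equation}\label{ehat}
\hat e=\mathcal I[e^TQe+U(\hat u)]+\Delta\vartheta^T\hat W .
\end{equation}

\section{The variable gain update law and its stability proof}\label{s:main}

\subsection{Critic update law}

Let $\alpha,k_2,l>0$, $K_1\in\mathbb R^{N_1}$ and
$K_2\in\mathbb R^{N_1\times N_1}$, and define
\begin{gather*}
m_s=1+\|\Delta\vartheta\|^2,\qquad \varphi=\Delta\vartheta/m_s,\qquad
\bar\vartheta=\Delta\vartheta/m_s^2,\qquad g_1=|\hat e|^{k_2}+l,\\
M=u_m\nabla\vartheta\,\hat G(\tanh\tau-\sgn\tau),\qquad
\mathcal B=\operatorname{diag}(\tanh^2\tau_i).
\end{gather*}
The critic law, Eq.~(47) of MG with the transposes placed so that dimensions
agree, is
\begin{align}
\dot{\hat W}&=-\alpha g_1\Big(\bar\vartheta\hat e+(K_2-K_1\varphi^T)\hat W
+\bar\vartheta\,\mathcal I[\hat W^TM]\Big)+\alpha\,\Xi S,\label{law}\\
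S&=\tfrac12\nabla\vartheta\,\hat GR^{-1}(I-\mathcal B)\hat G^T
\nabla\vartheta^T\hat W-\nabla\vartheta\,\dot z.\notag
\end{align}
In MG, the switch $\Xi$ equals $0$ when $\hat W^T\nabla\vartheta\,\dot z<0$ and
$1$ otherwise. Here it may be any measurable signal with values in $[0,1]$. The
gains are chosen with $K_2$ symmetric and
\begin{equation}\label{gain}
M_1=\begin{pmatrix}1&-\frac12K_1^T\\-\frac12K_1&K_2\end{pmatrix}\succ0,
\qquad \lambda\triangleq\lambda_{\min}(M_1).
\end{equation}
This condition, and its use to bound a quadratic form in Step 3 below, are taken
from MG, where it is imposed inside the proof.

\subsection{Stability proof}

The proof in MG applies the assumed bounds at every instant with fixed constants.
Accordingly, the constants in Assumptions \ref{a1}--\ref{a6} do not depend on
time, and the solutions considered satisfy $x(t)\in\Omega$ and
$z(t)\in\mathcal Z$, including on the initial window $[-T,0]$. If the bounds are
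read as global, these inclusions impose nothing. Solutions are locally
absolutely continuous and satisfy the equations almost everywhere. Their
existence is presupposed, as in MG.

The errors are called UUB if, for every $a>0$, there are $b_a$ and $T_a$ such
that errors of norm at most $a$ at a time $t_0$ have norm at most $b_a$ for all
$t\ge t_0+T_a$ \citep[cf.][Definition 4.6]{khalil}.

\begin{theorem}\label{main}
Consider the system \eqref{aug} with HJB equation \eqref{hjb}, control
\eqref{control}, and update laws \eqref{idlaw} and \eqref{law} with gains
satisfying \eqref{gain}. Let Assumptions \ref{a2}--\ref{a6} hold, with fixed
constants, on operating regions containing the trajectory. Then $e$,
$\tilde W_1$ and $\tilde W$ are UUB. More precisely, there are constants
$b_e,b_1,b_c$ and a matrix $E$, the same for all such solutions, such that for
$t\ge t_0\ge0$,
\begin{align}
\|e(t)\|&\le b_e,\label{r1}\\
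\|\tilde W_1(t)\|_F&\le b_1+\|E\tilde W_1(t_0)\|_F,\label{r2}\\
\|\tilde W(t)\|&\le b_c+\ee^{-\alpha l\lambda(t-t_0)}\|\tilde W(t_0)\|.\label{r3}
\end{align}
If the entries of $\Phi$ are linearly independent on $\Omega\times\mathcal U$,
in particular if $\Phi$ is PE, then $E=0$ and the ultimate bounds do not depend
on the initial errors.
\end{theorem}

\begin{proof}
\textbf{Step 1: tracking error.}
By Assumptions \ref{a5} and \ref{a6}, $|V|\le v_0\triangleq
W_Mb_\vartheta+b_\varepsilon$ and $\|\nabla V\|\le v_1\triangleq
W_Mb_{\vartheta z}+b_{\varepsilon z}$. Let $q=\lambda_{\min}(Q)$. Since $U\ge0$,
Eq.~\eqref{hjb} and Assumption \ref{a4} give, at every point of $\mathcal Z$,
\[
q\|e\|^2\le v_1L_{f1}\|e\|+a_0,\qquad
a_0\triangleq\gamma v_0+v_1(L_{f2}+g_M\bar u).
\]
Hence \eqref{r1} holds with $b_e=v_1L_{f1}/q+\sqrt{a_0/q}$. By \eqref{aug}, it
follows that $\|\dot z\|\le b_z\triangleq L_{f1}b_e+L_{f2}+g_M\bar u$.

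\medskip\noindent
\textbf{Step 2: identifier.}
Choose $(x_i,u_i)\in\Omega\times\mathcal U$, $i=1,\dots,r$, such that the vectors
$\Phi(x_i,u_i)$ form a basis of the span of $\Phi(\Omega\times\mathcal U)$. Let
$\Psi$ be the matrix with these columns. The columns of $\hat W_1^T\Psi$ are
$\hat f(x_i)+\hat g(x_i)u_i$, so Assumption \ref{a2} gives, at all times,
\[
\|\Psi^T\tilde W_1\|_F\le c_0\triangleq
\|\Psi^TW_1\|_F+\sum_{i=1}^r\big(L_{1f}\|x_i\|+g_M\bar u\big).
\]
If the entries of $\Phi$ are linearly independent, then $\Psi$ is invertible,
and \eqref{r2} holds with $b_1=\|\Psi^{-1}\|c_0$ and $E=0$. This covers a PE
regressor, for which $v^T\Phi\equiv0$ forces $v=0$.

Otherwise, put $J=\Gamma_1\Psi(\Psi^T\Gamma_1\Psi)^{-1}$ and $E=I-J\Psi^T$, so
that $E\Gamma_1\Psi=0$. By \eqref{filters}, the vector $\Phi_f$ and the columns
of $\Pi$ and $Y$ stay in the range of $\Psi$. Thus \eqref{idlaw} gives
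$E\dot{\hat W}_1=0$, and $\tilde W_1(t)=J\Psi^T\tilde W_1(t)+E\tilde W_1(t_0)$.
This proves \eqref{r2} with $b_1=\|J\|c_0$.

\medskip\noindent
\textbf{Step 3: critic.}
Substituting \eqref{ehat} in \eqref{law} and using
$\bar\vartheta\Delta\vartheta^T=\varphi\varphi^T$,
\begin{equation}\label{leak}
\dot{\hat W}=-\alpha g_1\big(A\hat W+\bar\vartheta\rho\big)+\alpha\,\Xi S,
\end{equation}
where $A=\varphi\varphi^T-K_1\varphi^T+K_2$ and
$\rho=\mathcal I[e^TQe+U(\hat u)+\hat W^TM]$. For every vector $w$, condition
\eqref{gain} gives
\[
w^TAw=\begin{pmatrix}\varphi^Tw\\w\end{pmatrix}^{\!T}M_1
\begin{pmatrix}\varphi^Tw\\w\end{pmatrix}\ge\lambda\|w\|^2 .
\]

The inputs $\rho$ and $S$ are bounded independently of $\hat W$. To see this, let
$h(s)=s\sech^2s$. This function is odd, and $0\le h(s)\le4s\ee^{-2s}$ for
$s\ge0$. Therefore $|h|\le1$ and $\int_0^\infty h\le1$. The substitution
$\nu=u_m\tanh s$ in \eqref{U}, and the identity
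$\hat G^T\nabla\vartheta^T\hat W=2u_mR\tau$ with $R$ diagonal, yield
\begin{align*}
U(\hat u)&=2u_m^2\sum_iR_i\int_0^{|\tau_i|}h(s)\,ds,\\
\hat W^TM&=-2u_m^2\sum_iR_i\int_{|\tau_i|}^\infty|\tau_i|\sech^2s\,ds,\\
S&=\nabla\vartheta\,\big(u_m\hat G\,h(\tau)-\dot z\big).
\end{align*}
Each of these integrals lies between $0$ and $\int_0^\infty h\le1$. With Step 1,
\[
|\rho|\le c_1\triangleq T\big(\|Q\|b_e^2+2u_m^2\tr R\big),\qquad
\|S\|\le c_2\triangleq b_{\vartheta z}(g_M\bar u+b_z).
\]

Now put $y=\|\hat W\|$ and $b=(c_1+c_2/l)/\lambda$. Since
$\|\bar\vartheta\|\le1$, $0\le\Xi\le1$ and $g_1\ge l$, Eq.~\eqref{leak} gives, at
almost every time at which $y>b$,
\[
\dot y\le-\alpha g_1(\lambda y-c_1)+\alpha c_2
\le-\alpha g_1\lambda(y-b)\le-\alpha l\lambda(y-b).
\]
Hence $\ee^{\alpha l\lambda t}\max\{y-b,0\}$ is nonincreasing, and
$y(t)\le b+\ee^{-\alpha l\lambda(t-t_0)}y(t_0)$. As $\|W\|\le W_M$, this proves
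\eqref{r3} with $b_c=b+2W_M$. The three estimates imply that the errors are UUB.
\end{proof}

\subsection{Discussion}

\begin{remark}
Theorem \ref{main} contains Theorem 5.1 of MG under the conventions of its
proof. The hypothesis that $\Delta\vartheta$ is PE has been dropped, as have the
restrictions to $k_2=1$ and small $T$. MG also compute particular residual sets
and argue that ER and the variable gain shrink them. Those comparisons are not
part of the statement of their theorem and are not claimed here. The radii
obtained above need not be small.
\end{remark}

\begin{remark}\label{variants}
The proof tolerates several variations in the model.
\begin{enumerate}
\item Neither $V$ nor $W$ is differentiated in time, so both may change as the
identified model changes.
\item The state equation enters only through the bound on $\dot z$. If $x$ is
generated by the plant \eqref{plant}, such a bound follows from \eqref{r1} and
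Assumptions \ref{a1} and \ref{a3}, and only $b_z$ changes.
\item Integrands have been evaluated at the integration variable. Freezing
$\hat W$ at time $t$ throughout an integrand changes nothing. If only the
explicit factor $\hat W$ in $\hat W^TM$ is frozen, Step 3 holds with $\lambda$
replaced by $\lambda-Tb_{\vartheta z}g_M\bar u$, provided $T$ is small enough to
make this positive.
\end{enumerate}
\end{remark}

\begin{remark}\label{dynamic}
MG also treat $\lambda_{\min}(P)$ as bounded below by some $p>0$ from some time
on. Under that hypothesis and Assumption \ref{a1}, their identifier estimate can
replace Step 2, without any use of Assumption \ref{a2}. Indeed, for data from
\eqref{plant}, Eq.~\eqref{filters} gives $\|\Phi_f\|\le p_1$ and
$\|\dot x_f-W_1^T\Phi_f\|\le p_2$. Hence
$\dot{\tilde W}_1=-\Gamma_1(P\tilde W_1+D)$ with
$\|D\|_F\le\nu_1\triangleq(N+1)p_1p_2/l_0$. The norm
$\eta=\|\Gamma_1^{-1/2}\tilde W_1\|_F$ then eventually obeys
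$\dot\eta\le-p\lambda_{\min}(\Gamma_1)\eta+\nu_1\lambda_{\max}(\Gamma_1)^{1/2}$,
so that
\[
\limsup_{t\to\infty}\|\tilde W_1\|_F\le
\frac{\lambda_{\max}(\Gamma_1)}{\lambda_{\min}(\Gamma_1)}\,\frac{\nu_1}{p},
\]
with an exponentially decaying transient. This radius vanishes with the
approximation error $p_2$.
\end{remark}

\section{Examples}\label{s:ex}

Take $n=m=1$, $u_m=Q=R=1$, $\gamma=3$, $\Gamma_1=I$, $\Phi=(x,u)^T$ and
$x_d\equiv0$, so that $z$ can be identified with $x$. Consider a model
$\dot x=\theta_1x+\theta_2u$ with $\theta_1\le1$. Its cost is jointly convex in
the initial state and the input, so $V$ is convex. The cost of a fixed input is
$x^2/(3-2\theta_1)$ plus an affine function of the initial state $x$, so
$V-x^2/(3-2\theta_1)$ is concave. Thus $V$ is continuously differentiable and
solves \eqref{hjb}. Comparison with $u=0$ gives $0\le V\le x^2$, and then
$|V'|\le2|x|$. Assumptions \ref{a5} and \ref{a6} therefore hold on each compact
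interval, for any smooth $\vartheta$ and any bounded choice of $W$.

\begin{enumerate}
\item \emph{The hypotheses can be met.} Let the plant be $\dot x=-x+u$, started
in $\Omega=[-1,1]$ with $\|\tilde W_1(0)\|\le1/2$. The set $\Omega$ is invariant
under all inputs in $\mathcal U$. As in Remark \ref{dynamic},
$\dot{\tilde W}_1=-P\tilde W_1$, so $\|\tilde W_1\|$ does not increase. All the
assumptions hold, and the theorem applies, through Remark \ref{variants}, for
any gains satisfying \eqref{gain} and any initial critic weight.

\item \emph{A gain condition is needed.} In the same setting, take $x\equiv0$,
$\vartheta\equiv1$, $K_1=0$ and $K_2=-1$. The signal
$\Delta\vartheta=\ee^{-3T}-1$ is PE. However,
$\dot{\hat W}=\alpha g_1(1-\varphi^2)\hat W$ with $|\varphi|\le1/2$, so every
nonzero critic weight grows without bound.

\item \emph{Starting in the operating region is not enough.} Let the plant be
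$\dot x=x+u$, with $\hat W_1(0)=W_1$, $\vartheta\equiv1$ and gains satisfying
\eqref{gain}. Then $\hat W_1\equiv W_1$, the assumed bounds hold on every compact
interval, and $\Delta\vartheta$ is PE. Yet $\hat u=0$ and $x(t)=\ee^tx(0)$. For
$x(0)>1$, no other regressor or controller could prevent divergence, because
$\dot x\ge x-1$.
\end{enumerate}

\section{CONCLUSIONS}\label{s:con}

The UUB theorem for the identifier-critic IRL scheme of Mishra and Ghosh has been
proved without a composite Lyapunov function, a case analysis of the switch, or
persistent excitation. When the standing bounds hold on a region containing the
trajectory, they bound the tracking error and the moving part of the identifier
weights algebraically. With a positive definite gain matrix, leakage then brings
the critic weights exponentially to a fixed ball. A guarantee that the state
stays in a prescribed region, or that the tracking error becomes small, calls for
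a separate analysis under further hypotheses.

\end{document}
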